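\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Fb}{\bar F}
\newcommand{\ld}{\dot l_\theta}
\newcommand{\lt}{\tilde l_\theta}
\newcommand{\Ot}{\tilde O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\Pg}{\dot{\mathcal P}_g}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Efficient Estimation of Accelerated Lifetime Models\\ in Prevalent Cohorts with Follow-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prevalent cohort study may record the backward recurrence time of a subject, a right-censored forward recurrence time, or both. When only one time is recorded, Roy, Fine and Kosorok showed that the efficient score for the accelerated lifetime model is that of ordinary censored regression. When both are recorded, the lifetime is informatively censored and their result does not apply. We derive the efficient score for any mixture of these designs, with an unspecified covariate distribution and covariate-dependent censoring. It consists of two weighted log-rank scores and a third term, determined by a Sturm--Liouville equation. We construct an estimator that attains the bound, requiring only finite Fisher information and nondegenerate covariates with finite variance. Omitting the third term can lose nearly all of the information.

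\medskip\noindent
\textbf{Keywords:} accelerated failure time model, informative censoring, length-biased time, recurrence time, semiparametric efficiency.
\end{abstract}

\tableofcontents

\section{Introduction}

A prevalent cohort consists of subjects who, on a fixed date, have passed an initiating event but not yet a terminal event. The sampling date cuts each lifetime into a backward recurrence time $T_b$ and a forward recurrence time $T_f$. A current duration survey records only $T_b$. A follow-up study with unknown onset dates records only a right-censored $T_f$. A follow-up study with known onset dates records both. In the last case the length-biased lifetime $T_{\rm LB}=T_b+T_f$ is censored at $T_b+C$, where $C$ is the length of follow-up. The two sums share $T_b$, so the censoring is informative \cite{AW05}.

Suppose that lifetimes in the population follow the accelerated lifetime model
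\begin{equation}
T=e^{\theta^\top Z}U. \label{model}
\end{equation}
Here the $p\times1$ covariate has law $h$, and $U$ is independent of it, with density $g$, survival function $S$ and mean $\mu$. If initiating events form a homogeneous Poisson process, the covariate of a sampled subject has law $H(dz)\propto e^{\theta^\top z}h(dz)$ \cite{VKO00,RFK19}. From now on $Z$ denotes this sampled covariate. The pair $(U_b,U_f)=e^{-\theta^\top Z}(T_b,T_f)$ is independent of $Z$, with density
\begin{equation}
g(u_1+u_2)/\mu,\qquad u_1,u_2>0. \label{joint}
\end{equation}
Thus $U_b$ and $U_f$ both have density $f=S/\mu$, and their sum has density $ug(u)/\mu$. Each of $T_b$, $T_f$ and $T_{\rm LB}$ therefore follows an accelerated lifetime model with the same $\theta$.

For backward recurrence times, efficient estimators were constructed in \cite{KMV03} when $h$ is known or has mean zero. The bounds for $T_b$ and for uncensored $T_{\rm LB}$ were compared in \cite{VKM06}. Roy, Fine and Kosorok \cite[Theorem 2.1]{RFK19} treated a single right-censored recurrence time, with bounded covariates and unspecified $h$. They showed that the efficient score is that of ordinary censored regression, and used the estimator of \cite{ZL07}, which requires additional smoothness. Their Theorem 2.2 treats $T_{\rm LB}$ under censoring that is independent of it given $Z$, and so does not cover censoring at $T_b+C$.

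For follow-up studies with known onset dates, estimating equations were proposed in \cite{SNQ09,NQS14a,NQS14b} and a composite likelihood in \cite{CHS17}. The methods for left-truncated data in \cite{LY92,MN25} are efficient for the likelihood conditional on $T_b$, which makes no use of stationarity. Closest to our approach, Sun, Chan and Qin \cite{SCQ18} combine log-rank equations for the left-truncated lifetime with log-rank equations for $T_b$. To our knowledge, neither the efficient score of the full model nor an estimator attaining its bound has been obtained for this design.

This paper provides both. Theorem~\ref{thm:score} extends Theorem 2.1 of \cite{RFK19} to cohorts in which each subject contributes either recurrence time or both, and removes the bound on the covariates. The marginal law of $Z$ still carries no information. However, once both times are recorded, the efficient score has a term that is absent from the usual censored regression scores. Theorem~\ref{thm:lb} determines when this term vanishes if all onset dates are known, and Theorem~\ref{thm:est} gives an estimator that is efficient in all of the designs. These results are proved in Section~\ref{sec:eff}. Section~\ref{sec:comp} gives a sharp bound on the cost of omitting the new term, and Section~\ref{sec:disc} contains a discussion.

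\section{Efficient Scores and Estimation}\label{sec:eff}

We first fix the data structure and notation. Let $D\in\{0,1\}$ indicate that the onset date is known, and let $C\in[0,\infty]$. We observe $n$ independent copies of
\[
O=(Z,\,D,\,DT_b,\,X,\,\delta),\qquad X=T_f\wedge C,\quad \delta=1\{T_f\le C\}.
\]
Forward recurrence data have $D\equiv0$. Length-biased right-censored data have $D\equiv1$, and backward recurrence data have in addition $C\equiv0$. We call the design \emph{two-time} if $P(D=1,C>0)>0$, and \emph{single-time} otherwise.

Let $F$ be the distribution function of $f$, let $\Fb=1-F$, and let $\tau=\sup\{u:S(u)>0\}\le\infty$. Unless limits are shown, integrals in $u$ are over $(0,\tau)$. Primes denote derivatives, and $0/0=0$. Define
\[
\lambda_1=f/\Fb,\qquad \lambda_2=g/S,\qquad \Lambda_j(u)=\int_0^u\lambda_j,\qquad \kappa_j(u)=u\lambda_j(u),\qquad \phi_j=\kappa_j'/\lambda_j .
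\]
The two hazards are tied together by the identities
\begin{equation}
e^{\Lambda_2-\Lambda_1}\lambda_1=1/\mu,\qquad \phi_1=1+\kappa_1-\kappa_2. \label{link}
\end{equation}
We also use the operator $Ra(u)=a(u)-\Fb(u)^{-1}\int_u^\tau a\,dF$. It annihilates constants and maps $L_2^0(F)$, the mean-zero subspace of $L_2(F)$, isometrically onto $L_2(F)$. Its inverse is $b\mapsto b-\int_0^{\cdot}b\,d\Lambda_1$ \cite{RW88,EJ90}.

We index the model by $(\theta,g,H)$, with true value $\theta_0$ of $\theta$. Scores are derivatives in quadratic mean along paths indexed by $\eta\ge0$, and a tangent space is a closed linear span of scores. The efficient score $\lt$ is the score for $\theta$ minus its projection on the nuisance tangent space, and $\tilde I=E\lt^{\otimes2}$. If the scores form a convex cone and $\tilde I$ is nonsingular, the limit law of every regular estimator has $N(0,\tilde I^{-1})$ as a convolution factor. An estimator with influence function $\tilde I^{-1}\lt$ is then regular and efficient \cite[Theorem 25.20, Lemmas 25.23 and 25.25]{V98}.

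\subsection{Inference for Forward and Backward Recurrence Times}

Our assumptions are the following.
\begin{itemize}
\item[A1:] $(D,C)$ is independent of $(T_b,T_f)$ given $Z$. Its conditional law, known or unknown, does not involve $(\theta,g,h)$.
\item[A2:] $E|Z|^2<\infty$. The event $\{D=1\text{ or }C>0\}$ has positive probability, and the covariance matrix of $Z$ given this event is nonsingular.
\item[A3:] $\mu<\infty$ and $\int u^2g^2/S\,du<\infty$.
\item[A4:] In a two-time design, $g$ is locally absolutely continuous on $(0,\infty)$ and $\int u^3g'^2/g\,du<\infty$.
\end{itemize}
A3 and A4 say that the recurrence time and the length-biased time have finite Fisher information for scale. The censoring law may have atoms and any support.

Let $U_c=e^{-\theta^\top Z}C$ and $U_x=U_f\wedge U_c$. On this time scale a subject makes at most two observed transitions. For $u>0$, their counting and at-risk processes are
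\begin{align*}
N_1(u)&=D1\{U_b\le u\}+(1-D)\delta1\{U_x\le u\},& Y_1(u)&=1\{u\le DU_b+(1-D)U_x\},\\
N_2(u)&=D\delta1\{U_b+U_x\le u\},& Y_2(u)&=D1\{U_b<u\le U_b+U_x\}.
\end{align*}
In a single-time design $N_2=Y_2=0$, and all terms belonging to the second transition are omitted.

By \eqref{joint}, $U_b$ and $U_f$ have hazard $\lambda_1$. Given $U_b$, the sum $U_b+U_f$ has hazard $\lambda_2$ on $(U_b,\tau)$. Hence $M_j=N_j-\int_0^{\cdot}Y_j\,d\Lambda_j$, $j=1,2$, are orthogonal martingales for the filtration generated by $(Z,D,C)$ and the counting processes. Their integrals have mean zero given $(Z,D,C)$, and
\begin{equation}
E\Big\{\int v(u,Z)\,dM_j(u)\Big\}^2=E\int v^2(u,Z)Y_j(u)\,d\Lambda_j(u). \label{iso}
\end{equation}
From \eqref{joint} we also get
\begin{equation}
\begin{aligned}
E\{Y_1(u)\mid Z,D,C\}&=\Fb(u)1\{D=1\text{ or }U_c\ge u\},\\
E\{Y_2(u)\mid Z,D,C\}&=f(u)D(u\wedge U_c).
\end{aligned}\label{risk}
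\end{equation}
So \eqref{iso} is at most $\iint v^2\,d\nu_j\,dH$, where $\nu_1=F$ and $\nu_2(du)=ug(u)\,du/\mu$ are probability measures. Put $y_j=EY_j$ and $m_j=E(ZY_j)/y_j$. In a two-time design, $y_1\ge P(D=1)\Fb$, and both $y_j$ are bounded away from zero on compact subsets of $(0,\tau)$.

Let $\cB$ be the Hilbert space of the variables
\[
B(b,c)=\int b\,dM_1+\int c\,dM_2,\qquad b\in L_2(y_1d\Lambda_1),\quad c\in L_2(y_2d\Lambda_2).
\]
In a two-time design, define
\begin{equation}
Lq=\int\frac{q+q'/\lambda_1}{y_1}\,dM_1-\int\frac{q}{y_2}\,dM_2 . \label{L}
\end{equation}
Let $\cQ$ be the set of locally absolutely continuous $q$ on $[0,\tau)$ with $q(0)=0$ for which the two integrands in \eqref{L} lie in the above $L_2$ spaces. Let $\cW$ be the set of continuously differentiable functions with compact support in $(0,\tau)$.

\begin{thm}\label{thm:score}
Assume A1--A4, with $h$ unspecified. The ordinary score for $\theta$ at $\theta_0$, with $g$ and $H$ fixed, is
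\begin{equation}
\ld=-Z\sum_{j=1}^2\int\phi_j\,dM_j. \label{score}
\end{equation}
In a single-time design, the tangent space $\Pg$ generated by the paths for $g$ given in the proof is $\cB$. In a two-time design, it consists of the $B(b,c)\in\cB$ for which $b$ has a locally absolutely continuous version satisfying
\begin{equation}
b'=\lambda_1b-\lambda_2c\quad\text{on }(0,\tau). \label{ode}
\end{equation}
The efficient score, which is unchanged if further paths for $g$ are admitted, is
\begin{equation}
\lt=\tilde l_1+\tilde l_2+Lq,\qquad \tilde l_j=-\int(Z-m_j)\phi_j\,dM_j . \label{eff}
\end{equation}
In a single-time design the last two terms are zero. In a two-time design, $q$ is the unique element of $\cQ^p$ for which
\begin{equation}
b=m_1\phi_1+\frac{q+q'/\lambda_1}{y_1},\qquad c=m_2\phi_2-\frac{q}{y_2} \label{bc}
\end{equation}
satisfy \eqref{ode}. The efficient information is nonsingular and equals
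\[
\tilde I=I_1+I_2+J,\qquad I_j=E\tilde l_j^{\otimes2},\quad J=E(Lq)^{\otimes2}.
\]
The conditional model given $Z$ has the same efficient score.
\end{thm}

\begin{proof}
Lemma~\ref{lem:score} below gives \eqref{score} and shows that $\phi_j\in L_2(\nu_j)$. Since $|m_j|^2y_j\le E(|Z|^2Y_j)$, it follows from \eqref{risk} that $\tilde l_j$ and $\int m_j\phi_j\,dM_j$ are square integrable.

For the covariate law, take $dH_\eta\propto\{1+\eta\zeta(z)\}1\{|z|\le z_\eta\}\,dH$, where $\zeta$ is bounded with mean zero and $H(|z|>z_\eta)=o(\eta^2)$. This path has score $\zeta(Z)$. For $\eta>0$ and any $\theta$, it arises from the population law $h(dz)\propto e^{-\theta^\top z}H_\eta(dz)$, which is proper because $H_\eta$ has compact support. Thus the tangent space for $H$ is $L_2^0(H)$. Scores for the law of $(D,C)$ are conditional expectations, given $O$, of functions of $(Z,D,C)$. Both kinds of score are orthogonal to every $\int v(u,Z)\,dM_j$, and hence to $\ld$ and $\cB$. They play no part in the projection, which gives the last assertion.

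For $g$ in a single-time design, take $f_\eta=(1+\eta a)f$. Here $a\in L_2^0(F)$ is nonincreasing, continuously differentiable, and $a'$ has compact support in $(0,\tau)$. For small $\eta\ge0$, $f_\eta/f_\eta(0)$ is a survival function satisfying A3. The score is $\int Ra\,dM_1$. Differences of such $a$ are dense in $L_2^0(F)$, so their images under $R$ are dense in $L_2(F)$. Since $y_1\lambda_1\le f$, we get $\Pg=\cB$.

For $g$ in a two-time design, take the hazard $(1+\eta c)\lambda_2$ with $c\in\cW$. With $a_c(u)=-\int_0^uc\,d\Lambda_2$, the density is $g_\eta=(1+\eta c)e^{\eta a_c}g$, and it satisfies A3 and A4. The derivative of $\log\lambda_1$ along this path is $Ra_c$, so the score is $B(Ra_c,c)$. Lemma~\ref{lem:tangent} below shows that the closed span of these scores is described by \eqref{ode}, and that its orthogonal complement in $\cB$ is $L\cQ$.

Along the paths for $g$, the likelihood ratio for the complete data of Lemma~\ref{lem:score} is uniformly $1+\eta\times(\text{a bounded continuous function})+o(\eta)$. These paths can therefore be combined with the paths for $H$ and with $\theta_0+\eta x$, and the scores add. The resulting scores form a convex cone.

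Now write
\[
\ld=\tilde l_1+\tilde l_2-B(m_1\phi_1,m_2\phi_2).
\]
By \eqref{iso} and the definition of $m_j$, the $\tilde l_j$ are orthogonal to $\cB$ and to each other. In a single-time design the last term lies in $\Pg$, so $\lt=\tilde l_1$. In a two-time design, Lemma~\ref{lem:tangent} gives a unique $q\in\cQ^p$ such that the coordinates of $B(m_1\phi_1,m_2\phi_2)+Lq$ lie in $\Pg$. This is the condition that \eqref{bc} satisfy \eqref{ode}, and $Lq$ is then the projection of $\ld$ on $L\cQ$. This proves \eqref{eff} and the decomposition of $\tilde I$.

Next,
\[
I_1=\int\Var(Z\mid D=1\text{ or }U_c\ge u)\,\phi_1^2y_1\,d\Lambda_1.
\]
By A2 the conditional variance is nonsingular for small $u$. Also $\phi_1$ cannot vanish almost everywhere near zero, because $\kappa_1(0)=0<\kappa_1(u)$. So $I_1$ and $\tilde I$ are positive definite.

Finally, we check that other paths for $g$ cannot change the result. Let $E_*$ denote expectation when $g$ is replaced by any $g_*$ in the model, with the $M_j$ still defined through $g$. Put $\pi_1=\Fb_*/\Fb$ and $\pi_2=f_*/f$, so that $\pi_2=\pi_1-\pi_1'/\lambda_1$. By \eqref{risk}, $E_*(dM_j\mid Z)=-\pi_j'E(Y_j\mid Z)\,du$. Hence, for $w\in\cW$ and bounded $\zeta=\zeta(Z)$,
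\[
E_*\int w\Big\{\zeta-\frac{E(\zeta Y_j)}{y_j}\Big\}dM_j=0,\qquad
E_*Lw=\int w'(\pi_1-\pi_1'/\lambda_1-\pi_2)\,du=0 .
\]
These bounded variables have mean zero along every path for $g$, so they are orthogonal to its score. Their closed span contains the coordinates of $\lt$, which is therefore orthogonal to that score as well.
\end{proof}

If $D\equiv0$, then $m_1(u)=E(Z\mid U_c\ge u)$ and $\phi_1=R(1-\kappa_2)$. In that case \eqref{eff} is, up to the sign convention, the efficient score of \cite[Theorem 2.1]{RFK19}. We now prove the two lemmas used above.

\begin{lem}\label{lem:score}
Under A1--A4, the model with $g$ and $H$ fixed is differentiable in quadratic mean, with score \eqref{score}. Moreover, $I_f:=\int\phi_1^2\,dF=\Var_F\kappa_2<\infty$, and $\phi_2\in L_2(\nu_2)$ in a two-time design.
\end{lem}

\begin{proof}
Since $(uf)'=(1-\kappa_2)f$,
\begin{equation}
\int_u^\tau(1-\kappa_2)\,dF=-uf(u). \label{parts}
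\end{equation}
With A3 this gives $1-\kappa_2\in L_2^0(F)$ and $R(1-\kappa_2)=\phi_1$. The formula for $I_f$ follows from the isometry.

As complete data, take $(Z,D,C)$ together with $DT_b+(1-D)T_f$ in a single-time design. In a two-time design, take $(Z,D,C)$ together with $T_{\rm LB}$ and the independent uniform ratio $T_b/T_{\rm LB}$. In both cases the log time is $\theta^\top Z$ plus an error. By A3 or A4, the square root $\varpi$ of the error density has a derivative in $L_2$. The norm $\|\varpi(\cdot-x)-\varpi+x\varpi'\|$ is thus $o(|x|)$ and at most $2|x|\,\|\varpi'\|$. Setting $x=(\theta-\theta_0)^\top Z$ and using dominated convergence gives differentiability in quadratic mean. The score is $-Z\sigma$, where, respectively,
\[
\sigma=1-\kappa_2\{DU_b+(1-D)U_f\}\qquad\text{or}\qquad \sigma=2+(ug'/g)(U_b+U_f).
\]
The law of a function $O$ of the complete data is then differentiable in quadratic mean, with score $-ZE(\sigma\mid O)$ \cite{LY88}.

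Consider the process $\sum_j\int_0^u\phi_j\,dM_j$, which is frozen when observation stops. By \eqref{link} and $\phi_2=1+ug'/g+\kappa_2$, it equals $-\kappa_1(u)$ before the first transition, $1-\kappa_2(u)$ from the first transition until the second, and $\sigma$ from then on. These values are the conditional means of $\sigma$ given the history up to $u$. This follows from \eqref{parts} and, in a two-time design, from $\int_u^\infty\{2g(v)+vg'(v)\}\,dv=S(u)\{1-\kappa_2(u)\}$. This proves \eqref{score}.

In a two-time design, apply the same identity to a subject with $D=1$ and $C=\infty$. The $\phi_j$ are square integrable on any compact $[s,t]\subset(0,\tau)$, so \eqref{iso} gives $\sum_j\int_s^t\phi_j^2\,d\nu_j\le E\sigma^2$. Let $s\downarrow0$ and $t\uparrow\tau$.
\end{proof}

\begin{lem}\label{lem:tangent}
In a two-time design, the closed span $\Pg$ of $\{B(Ra_c,c):c\in\cW\}$ is the subspace of $\cB$ described by \eqref{ode}. Its orthogonal complement in $\cB$ is $L\cQ$, and $L\cW$ is dense in $L\cQ$. The map $L$ is one-to-one on $\cQ$, and $q^2\le F\Fb\,E(Lq)^2$ for $q\in\cQ$.
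\end{lem}

\begin{proof}
For $q\in\cQ$, \eqref{iso} gives
\begin{equation}
E\{B(b,c)Lq\}=\int\{q'b+q(\lambda_1b-\lambda_2c)\}\,du. \label{pair}
\end{equation}
So the orthogonal complement $\mathcal T$ of $L\cW$ in $\cB$ consists of the weak solutions of \eqref{ode}. These are the solutions with a locally absolutely continuous version. As $(Ra)'=a'+\lambda_1Ra$, we have $\Pg\subset\mathcal T$.

Conversely, let $B(b,c)\in\mathcal T$. Since $y_1\ge P(D=1)\Fb$, we have $b\in L_2(F)$. Hence $a=b-\int_0^{\cdot}b\,d\Lambda_1$ lies in $L_2^0(F)$, with $Ra=b$ and $a'=-\lambda_2c$. The integrals of $dF/F$ at $0$ and of $dF/\Fb$ at $\tau$ diverge. There are therefore $s_m\downarrow0$ and $t_m\uparrow\tau$ with
\[
a(s_m)^2F(s_m)\to0,\qquad a(t_m)^2\Fb(t_m)\to0 .
\]
It follows that $a\{(u\vee s_m)\wedge t_m\}\to a(u)$ in $L_2(F)$. The left side equals $a(s_m)+a_{c_m}(u)$, where $c_m=c1_{[s_m,t_m]}$. Thus $B(Ra_{c_m},c_m)\to B(b,c)$. For fixed $m$, approximate $c_m$ in $L_2(d\Lambda_2)$ by elements of $\cW$ supported in one compact interval. The corresponding integrals converge uniformly to $a_{c_m}$, so $B(Ra_{c_m},c_m)\in\Pg$. This proves $\mathcal T=\Pg$.

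For $c\in\cW$, the function $b=Ra_c$ is bounded and vanishes near $\tau$. For $q\in\cQ$, \eqref{pair} then equals $\int(qb)'\,du=0$. So $L\cW\subset L\cQ\subset\cB\ominus\Pg$, and the last space is the closure of $L\cW$.

It remains to show that $L\cQ$ is closed and to prove the last assertions. If $Lq=B(b,c)$, then $(q/\Fb)'=by_1\lambda_1/\Fb$, so
\begin{equation}
q(u)=\Fb(u)\int_0^u\frac{by_1}{\Fb}\,d\Lambda_1. \label{inv}
\end{equation}
The Cauchy--Schwarz inequality and $y_1\le\Fb$ give the stated bound on $q^2$, and hence injectivity. If $Lq_m\to B(b,c)$, then $q_m$ converges pointwise to the function $q$ defined by \eqref{inv}. It follows that $c=-q/y_2$ almost everywhere for $y_2d\Lambda_2$, and so $B(b,c)=Lq$.
\end{proof}

\subsection{Inference for Length-Biased Data}

When all onset dates are known, the equation for $q$ takes a classical form, and we can say exactly when the third term of \eqref{eff} is present.

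\begin{thm}\label{thm:lb}
Assume A1--A4, $D\equiv1$ and $P(C>0)>0$. Then $q$ is the unique weak solution in $\cQ^p$ of
\begin{equation}
-\Big(\frac{q'}{f}\Big)'+\frac{\lambda_2}{y_2}\,q=(m_2-EZ)\kappa_2',\qquad q(0)=q(\tau-)=0, \label{SL}
\end{equation}
and $J=0$ if and only if $(m_2-EZ)\kappa_2'=0$ almost everywhere on $(0,\tau)$.

Suppose also that $C$ is independent of $Z$, and let $u_0$ be the essential infimum of $U_c$ on $\{C>0\}$. Then $J=0$ if and only if $\theta_0=0$, or $u_0\ge\tau$, or $S(u)$ is a positive multiple of a power of $u$ on $(u_0,\infty)$.
\end{thm}

\begin{proof}
Here $y_1=\Fb$ and $m_1=EZ$. By \eqref{link}, the pair $(\phi_1,\phi_2)$ satisfies \eqref{ode}, so $B(\phi_1,\phi_2)$ is orthogonal to $L\cQ$. Therefore
\begin{equation}
E(\ld Lw)=\int w(m_2-EZ)\,d\kappa_2,\qquad w\in\cQ. \label{slope}
\end{equation}
The identity $(q+q'/\lambda_1)(w+w'/\lambda_1)\lambda_1/\Fb=q'w'/f+(qw/\Fb)'$ gives
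\begin{equation}
E(Lq\,Lw)=\int\Big(\frac{q'w'}{f}+\frac{\lambda_2qw}{y_2}\Big)du,\qquad w\in\cW. \label{form}
\end{equation}
By Lemma~\ref{lem:tangent}, the projection $Lq$ is characterized by equality of \eqref{slope} and \eqref{form} for all $w\in\cW$, and the bound on $q^2$ gives the boundary values. This proves \eqref{SL} and the first criterion.

For the second, \eqref{risk} gives $m_2(u)-EZ=\Cov(Z,u\wedge U_c)/E(u\wedge U_c)$. If $\theta_0=0$ or $u\le u_0$, then $u\wedge U_c$ is a function of $C$, and the covariance is zero. Otherwise, let $V=\theta_0^\top Z$, which is nondegenerate by A2, and let $V_*$ be an independent copy. Then
\[
2\Cov(V,u\wedge U_c)=E\big[(V-V_*)\{u\wedge Ce^{-V}-u\wedge Ce^{-V_*}\}\big]<0.
\]
Indeed, the integrand is never positive, and it is negative on the event $\{0<Ce^{-V}<u,\ V\ne V_*\}$, which has positive probability. So for $\theta_0\ne0$ and $u_0<\tau$, we have $J=0$ exactly when $\kappa_2$ is constant on $(u_0,\tau)$. Since $S(\tau-)=0$, this means that $\tau=\infty$ and $S$ has a power tail from $u_0$ on.
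\end{proof}

The condition $u_0\ge\tau$ says that no subject who is followed is ever censored. Thus, when $C$ is independent of $Z$ and some followed subjects are censored, the new term is present whenever the covariates have an effect, unless the baseline has an exact Pareto tail beyond $u_0$.

\subsection{Construction of an Efficient Estimator}

By \eqref{link}, the measure $e^{\Lambda_2-\Lambda_1}d\Lambda_1$ is uniform. When $D\equiv1$, its empirical version is essentially Wang's \cite{W91} estimator of the truncation distribution, which is commonly used to check stationarity. We show that its local departures from uniformity supply the term $Lq$. We combine these departures with log-rank statistics, using a growing number of estimating equations as in \cite{N88}, and take one step from a discretized initial estimator in the manner of Le Cam \cite[Section 5.7]{V98}.

Let $X^*=DT_b+(1-D)X$ and $\delta^*=D+(1-D)\delta$. The initial estimator is of Gehan type \cite{FR94}. Take a minimizer of the convex function
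\[
\Psi_n(\theta)=n^{-2}\sum_{i,i'}\delta_i^*\{\log X_{i'}^*-\log X_i^*-\theta^\top(Z_{i'}-Z_i)\}_+,
\]
where the sum is over subjects with $X^*>0$. Round it to the grid $n^{-1/2}\mathbb Z^p$ and call the result $\bar\theta_n$. All processes in the construction are computed at $\bar\theta_n$.

Let $k=k_n\to\infty$ be integers with $k_n=o(n^\epsilon)$ for every $\epsilon>0$, for example $k_n=\lceil\log n\rceil$. Write $\Pn$ for the sample average, and put
\[
Z^k=Z1\{|Z|\le k\},\qquad \hat y_j=\Pn Y_j,\qquad \hat m_j=\Pn(Z^kY_j)/\hat y_j,\qquad d\hat\Lambda_j=\Pn dN_j/\hat y_j.
\]
Consider the hat functions $w(u)=(1-|k_1u-k_2|)_+$ for integers $1\le k_1\le k$ and $2\le k_2\le k$. Each hat, with support $K=[s,t]$, yields $2p+1$ statistics $W_\alpha$. Each statistic comes with integrands $\hat v_{\alpha1},\hat v_{\alpha2}$ and a risk level $\hat\rho_\alpha$.

The $2p$ \emph{rank statistics} correspond to a transition $j$ and a coordinate of $Z$. Let $\hat v_{\alpha j}(u,Z)$ be that coordinate of $w(u)\{Z^k-\hat m_j(u)\}$, let the other integrand be zero, and put
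\[
W_\alpha=\Pn\int\hat v_{\alpha j}\,dN_j,\qquad \hat\rho_\alpha=\inf_K\hat y_j .
\]
For the \emph{uniformity statistic}, let $\hat r(u)=\exp\{(\hat\Lambda_2-\hat\Lambda_1)[s,u)\}$ and $\hat\beta=(t-s)^{-1}\int_K\hat r\,d\hat\Lambda_1$. Put
\[
W_\alpha=\int_Kw'\hat r\,d\hat\Lambda_1,\qquad
\hat v_{\alpha1}=\frac{\hat\beta w+\hat rw'}{\hat y_1},\qquad
\hat v_{\alpha2}=-\frac{\hat\beta w}{\hat y_2},\qquad
\hat\rho_\alpha=\inf_K(\hat y_1\wedge\hat y_2).
\]

Divide $K$ into $\lceil n^{1/4}\rceil$ equal cells. On each cell, let $\hat\kappa_j$ be the integral of $u\,d\hat\Lambda_j(u)$ over the cell, divided by its length. Give statistic $\alpha$ the weight $\hat\omega_\alpha=(\hat\rho_\alpha-1/k)_+$; terms with weight zero are set to zero. Let $\hat W$ be the vector with entries $\hat\omega_\alpha W_\alpha$, and define the entries of $\hat\Sigma$ and the rows of $\hat G$ by
\begin{align*}
\hat\Sigma_{\alpha\alpha'}&=\hat\omega_\alpha\hat\omega_{\alpha'}\sum_j\Pn\int\hat v_{\alpha j}\hat v_{\alpha'j}\,dN_j,\\
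\hat G_\alpha&=-\hat\omega_\alpha\sum_j\int_K\Pn\{\hat v_{\alpha j}(u,Z)Y_j(u)Z^\top\}\,d\hat\kappa_j(u).
\end{align*}
Here $d\hat\kappa_j$ consists of the jumps between adjacent cells. The estimator is
\begin{equation}
\hat\theta_n=\bar\theta_n+\hat I^{-1}\hat\Gamma^\top\hat W,\qquad \hat\Gamma=(\hat\Sigma+k^{-1}\mathrm{Id})^{-1}\hat G,\qquad \hat I=\hat\Gamma^\top\hat G, \label{est}
\end{equation}
with $\hat\theta_n=\bar\theta_n$ if $\hat I$ is singular. It needs no estimate of $h$ or of the conditional law of $(D,C)$.

\begin{thm}\label{thm:est}
Under A1--A4, $\hat I\to\tilde I$ in probability, and
\[
\sqrt n(\hat\theta_n-\theta_0)=\tilde I^{-1}\sqrt n\,\Pn\lt+o_P(1).
\]
Thus $\hat\theta_n$ is regular and efficient, with limit law $N(0,\tilde I^{-1})$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:pilot} below, $\bar\theta_n$ is $\sqrt n$-consistent. With probability arbitrarily close to one, it is therefore one of a bounded number of grid points. So it suffices to prove the theorem with $\bar\theta_n$ replaced by a deterministic sequence $\theta_n=\theta_0+O(n^{-1/2})$.

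Let $p_n$ and $p_0$ be the densities of $O$, with respect to a common measure, at $\theta_n$ and $\theta_0$. The density $g$ and the law of $(Z,D,C)$ are held fixed. Write $E_n$ and $E_0$ for the expectations. By Lemma~\ref{lem:score}, the two sequences of sample laws are mutually contiguous. In Steps 1--3 we work under $p_n$. The processes $M_j$ computed at $\theta_n$ are then martingales, and all population quantities refer to $p_n$.

Define $\rho_\alpha$, $\omega_\alpha$ and $v_{\alpha j}$ by replacing $\Pn$ with $E_n$ and $\hat\Lambda_j$ with $\Lambda_j$. By \eqref{link}, the counterparts of $\hat r$ and $\hat\beta$ are $r(u)=\lambda_1(s)/\lambda_1(u)$ and $\beta=\lambda_1(s)$. Put $\psi_\alpha=\sum_j\int v_{\alpha j}\,dM_j$, so that $\psi_\alpha=\beta Lw$ for a uniformity statistic. Let $\psi$ be the vector with entries $\omega_\alpha\psi_\alpha$, and let
\[
\Sigma=E_n\psi^{\otimes2},\qquad G=E_n(\psi\ld^\top),\qquad \Gamma=(\Sigma+k^{-1}\mathrm{Id})^{-1}G.
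\]
We write $\Ot(n^{-e})$ for a quantity that is $O_P(k^Nn^{-e})$ for some fixed $N$, uniformly in $\alpha$ and in $u\in K$. There are only $O(k^2)$ indices $\alpha$, so uniform moment bounds of this order suffice.

\emph{Step 1: preliminary bounds.} Each $Y_j$ is a difference of two monotone indicator processes. The maximal inequality for VC classes \cite[Theorem 2.14.1]{VW96} gives
\begin{equation}
E_n\sup_u|(\Pn-E_n)\zeta(Z)Y_j(u)|\le\text{const}\times n^{-1/2}\{E\zeta^2(Z)\}^{1/2}. \label{max}
\end{equation}
We apply this with $\zeta$ equal to $1$ and to the entries of $Z$, $Z^k$ and $Z^kZ^\top$. In particular $\hat\omega_\alpha-\omega_\alpha=\Ot(n^{-1/2})$, and $\sup|\hat y_j-y_j|\le1/(4k)$ with probability tending to one. On that event, indices with $\rho_\alpha<1/(2k)$ have $\hat\omega_\alpha=\omega_\alpha=0$, and we discard them. For each remaining index, and each transition $j$ that it involves, we have $K\subset(0,\tau)$, and $y_j\ge1/(2k)$ and $\hat y_j\ge1/(4k)$ on $K$.

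Since $y_jd\Lambda_j\le d\nu_j$, we have $\Lambda_j(K)\le2k$. For $[u_1,u_2]\subset K$, the Cauchy--Schwarz inequality gives
\begin{equation}
\int_{u_1}^{u_2}|\kappa_j'|\,du\le\Big\{2k\,\Lambda_j[u_1,u_2]\int\phi_j^2\,d\nu_j\Big\}^{1/2}. \label{holder}
\end{equation}
So $\kappa_j$ has variation $O(k)$ on $K$. As $K\subset[1/k,k+1]$ has length at least $2/k$, we also have $\inf_K\kappa_j=O(k^3)$. Hence $\sup_K\lambda_j=O(k^4)$. Using \eqref{holder} again, $\kappa_j$ is H\"older continuous of order $1/2$ on $K$, with constant $\Ot(1)$. For a uniformity statistic, $y_2(t)\le tS(t)/\mu$ gives $r\le1/S(t)=O(k^2)$, and so $r'=r(\lambda_2-\lambda_1)=\Ot(1)$.

We also need a martingale bound. If predictable processes $\chi_i$ are $\Ot(n^{-e})$ uniformly over the subjects $i$, then
\begin{equation}
n^{-1}\sum_i\int_s^u\chi_i\,dM_{ji}=\Ot(n^{-e-1/2}). \label{mart}
\end{equation}
To see this, truncate $\chi_i$ at a large multiple of $k^Nn^{-e}$, and use Doob's inequality together with $E_n\int Y_j\,d\Lambda_j\le1$.

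\emph{Step 2: linearization.} On $K$ we have $d(\hat\Lambda_j-\Lambda_j)=\Pn dM_j/\hat y_j$. By \eqref{mart}, $\Delta_j(u)=(\hat\Lambda_j-\Lambda_j)[s,u)$ is $\Ot(n^{-1/2})$. Write $\hat r=re^\Delta$, where $\Delta=\Delta_2-\Delta_1$. By \eqref{max} and \eqref{mart}, each of $\hat r-r$, $\hat\beta-\beta$ and $\hat v_{\alpha j}-v_{\alpha j}$ is $\Ot(n^{-1/2})$. Also $v_{\alpha j}=\Ot(1)$. These bounds are uniform in $Z$.

For a rank statistic, $\Pn(\hat v_{\alpha j}Y_j)=0$, so $W_\alpha=\Pn\int\hat v_{\alpha j}\,dM_j$. For a uniformity statistic, $r\lambda_1=\beta$ gives
\begin{align*}
W_\alpha&=\beta\int_Kw'e^{\Delta}\,du+\Pn\int\frac{\hat rw'}{\hat y_1}\,dM_1\\
&=\Pn\int\frac{\beta w+\hat rw'}{\hat y_1}\,dM_1-\Pn\int\frac{\beta w}{\hat y_2}\,dM_2+\Ot(n^{-1}).
\end{align*}
The second line uses $e^\Delta=1+\Delta+\Ot(n^{-1})$, $\int w'\,du=0$ and $\int w'\Delta\,du=-\int w\,d\Delta$. In both cases the integrands are predictable and within $\Ot(n^{-1/2})$ of $v_{\alpha j}$. By \eqref{mart},
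\begin{equation}
\hat W=\Pn\psi+\Ot(n^{-1}),\qquad \Pn\psi=\Ot(n^{-1/2}). \label{lin}
\end{equation}

\emph{Step 3: the coefficients.} Replacing $\hat v_{\alpha j}$ by $v_{\alpha j}$, and then using \eqref{iso} and Chebyshev's inequality, gives $\hat\Sigma-\Sigma=\Ot(n^{-1/2})$. Next, \eqref{iso} and $\phi_jd\Lambda_j=d\kappa_j$ give
\[
G_\alpha=-\omega_\alpha\sum_j\int_K\Phi_j\,d\kappa_j,\qquad \Phi_j(u)=E_n\{v_{\alpha j}(u,Z)Y_j(u)Z^\top\}.
\]
Each function $E_n(\zeta Y_j)$ has variation at most $2E|\zeta|$. With Step 1, this shows that the supremum and the variation of $\Phi_j$ on $K$ are $\Ot(1)$. By \eqref{max} and Step 2, the integrand $\hat\Phi_j$ in $\hat G_\alpha$ satisfies $\hat\Phi_j-\Phi_j=\Ot(n^{-1/2})$.

By \eqref{mart} and the H\"older bound, $\hat\kappa_j-\kappa_j=\Ot(n^{-1/4})+\Ot(n^{-1/8})$. The step function $\hat\kappa_j$ thus has variation $\Ot(n^{1/4})$. Integrating the second term below by parts,
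\[
\int_K(\hat\Phi_j-\Phi_j)\,d\hat\kappa_j+\int_K\Phi_j\,d(\hat\kappa_j-\kappa_j)=\Ot(n^{-1/4})+\Ot(n^{-1/8}).
\]
So $\hat G-G=\Ot(n^{-1/8})$. Both $\hat\Sigma$ and $\Sigma$ are positive semidefinite, so the inverses defining $\hat\Gamma$ and $\Gamma$ have norm at most $k$. Hence $\Gamma=\Ot(1)$ and $\hat\Gamma-\Gamma=\Ot(n^{-1/8})$. Put $l_n=\Gamma^\top\psi$. By \eqref{lin} and the growth condition on $k$,
\begin{equation}
\hat\Gamma^\top\hat W=\Pn l_n+o_P(n^{-1/2}),\qquad \hat I=E_n(l_n\ld^\top)+o_P(1). \label{red}
\end{equation}

\emph{Step 4: the limit of $l_n$.} Write $\xi_n\to_2\xi$ if $\xi_n\sqrt{p_n}\to\xi\sqrt{p_0}$ in $L_2$. We show that $l_n\to_2\lt$, one coordinate at a time.

Fix a hat supported in $(0,\tau_j)$, where $\tau_j=\sup\{u:y_j(u)>0\}$ is computed at $\theta_0$. By \eqref{risk}, $y_j$ and $E_n(Z^kY_j)$ at $\theta_n$ converge to $y_j$ and $E_0(ZY_j)$ at $\theta_0$, except at countably many $u$. Since $y_1$ and $y_2/f$ are monotone, the weights $\omega_\alpha$ of the corresponding statistics stay away from zero. Dominated convergence and Lemma~\ref{lem:cont}(a) below show that $\psi_\alpha\to_2\psi_\alpha^0$. The limit is a coordinate of $\int w(Z-m_j)\,dM_j$ or, in a two-time design, $\beta Lw$.

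The closed span of these limits contains the coordinates of $\lt$. For $\tilde l_j$, this holds because the hats span a dense subspace of $L_2$ of any finite measure on $(0,\tau_j)$. For $Lq$, the piecewise linear interpolants of any $w\in\cW$ are eventually combinations of such hats. They converge to $w$ uniformly, together with their derivatives, and $L\cW$ is dense in $L\cQ$.

Let $x_n$ be a coordinate of $\ld\sqrt{p_n}$ at $\theta_n$, and let $x$ be the same at $\theta_0$. Lemma~\ref{lem:cont}(a) gives $x_n\to x$. Let $e_n$ and $e$ be the corresponding coordinates of $l_n\sqrt{p_n}$ and $\lt\sqrt{p_0}$. The corresponding column of $\Gamma$ minimizes
\[
\|x_n-\gamma^\top\psi\sqrt{p_n}\|^2+|\gamma|^2/k
\]
over $\gamma$. Any fixed finite combination of the $\psi_\alpha$ just considered has the form $\gamma^\top\psi$ with $|\gamma|$ bounded, so its penalty tends to zero. It follows that $\limsup\|x-e_n\|\le\|x-e\|$.

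By the definition of $v_{\alpha j}$ and Lemma~\ref{lem:tangent}, $l_n$ is orthogonal under $p_n$ to each score $B(Ra_c,c)$, or $\int Ra\,dM_1$, computed at $\theta_n$. By Lemma~\ref{lem:cont}(a), these scores converge to their versions at $\theta_0$. Now $x-e\in\Pg\sqrt{p_0}$ and $\|e_n\|$ is bounded, so $\langle x-e,e_n\rangle\to0$. Also $\langle x-e,e\rangle=0$. Therefore
\[
\|x-e_n\|^2=\|x-e\|^2+\|e-e_n\|^2+o(1),
\]
which forces $e_n\to e$.

\emph{Step 5: conclusion.} By contiguity, \eqref{red} also holds under $p_0$. Step 4 gives $\hat I\to E_0(\lt\ld^\top)=\tilde I$. Lemma~\ref{lem:cont}(b) gives
\[
\sqrt n\,\Pn l_n=\sqrt n\,\Pn\lt-\tilde I\sqrt n(\theta_n-\theta_0)+o_P(1).
\]
Substituting this and \eqref{red} into \eqref{est} completes the proof.
\end{proof}

The next two lemmas use the notation of this proof. Part (b) of the first is a standard consequence of differentiability in quadratic mean; compare \cite{S01}.

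\begin{lem}\label{lem:cont}
(a) If $v_n\to v$ in $L_2(\nu_j\otimes H)$, then $\int v_n\,dM_j\to_2\int v\,dM_j$, where the two sides are computed at $\theta_n$ and $\theta_0$.

(b) If $\xi_n\to_2\xi$ and $E_n\xi_n=E_0\xi=0$, then under $p_0$,
\[
\sqrt n\,\Pn(\xi_n-\xi)+E_0(\xi\ld^\top)\sqrt n(\theta_n-\theta_0)=o_P(1).
\]
\end{lem}

\begin{proof}
(a) By \eqref{iso} and \eqref{risk}, the map $v\mapsto\sqrt{p_n}\int v\,dM_j$ has norm at most one, and the same holds at $\theta_0$. So we may take $v_n=v$ bounded, continuous in $u$, and zero for $u$ outside a compact subset of $(0,\tau)$. The integral is then uniformly bounded and, for each $O$, continuous in $\theta$. The claim follows from $\sqrt{p_n}\to\sqrt{p_0}$ in $L_2$ and dominated convergence.

(b) Choose a bounded $\chi$ with $E_0(\xi-\chi)^2<\epsilon^2$, and write
\[
\sqrt n\,\Pn(\xi_n-\xi)=\sqrt n(\Pn-E_n)(\xi_n-\chi)-\sqrt n(\Pn-E_0)(\xi-\chi)-\sqrt n(E_n-E_0)\chi .
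\]
For large $n$, the first term has variance below $\epsilon^2$ under $p_n$. The second has variance below $\epsilon^2$ under $p_0$. By Lemma~\ref{lem:score}, $\sqrt n(E_n-E_0)\chi=E_0(\chi\ld^\top)\sqrt n(\theta_n-\theta_0)+o(1)$. Let $\epsilon\to0$ slowly with $n$, and use contiguity.
\end{proof}

\begin{lem}\label{lem:pilot}
Under A1--A4, $\bar\theta_n=\theta_0+O_P(n^{-1/2})$.
\end{lem}

\begin{proof}
The function $\Psi_n$ is convex, piecewise linear and nonnegative, so it has a minimizer. A subgradient is
\[
V_n(\theta)=n^{-2}\sum_{i,i'}\int(Z_i-Z_{i'})Y_{1i'}\,dN_{1i}.
\]
Under $p_n$, the kernel of $V_n(\theta_n)$ has mean zero and second moment at most $4E|Z|^2$. Hoeffding's decomposition gives $V_n(\theta_n)=\Pn\xi_n+O_P(n^{-1})$, where $\xi_n=\int y_1(Z-m_1)\,dM_1$ at $\theta_n$. By \eqref{risk} and Lemma~\ref{lem:cont}(a), $\xi_n\to_2\xi$, the same integral at $\theta_0$. Contiguity and Lemma~\ref{lem:cont}(b) give, for each $x\in\mathbb R^p$,
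\[
\sqrt n\,V_n(\theta_0+x/\sqrt n)=\sqrt n\,\Pn\xi+\Omega x+o_P(1),\qquad \Omega=-E_0(\xi\ld^\top).
\]
Let $U_i^*=e^{-\theta_0^\top Z_i}X_i^*$. By \eqref{iso} and Fubini's theorem,
\[
\Omega=\int y_1E_0\{(Z-m_1)^{\otimes2}Y_1\}\,d\kappa_1=\tfrac12E_0\{(Z_1-Z_2)^{\otimes2}\kappa_1(U_1^*\wedge U_2^*)\}.
\]
This is positive definite by A2, because $\kappa_1>0$ on $(0,\tau)$.

Integrating the monotone directional derivative along a segment shows that
\[
n\{\Psi_n(\theta_0+x/\sqrt n)-\Psi_n(\theta_0)\}-x^\top\sqrt n\,\Pn\xi\to\tfrac12x^\top\Omega x
\]
in probability for each $x$. For convex functions, such convergence is uniform on compact sets \cite{P91}. Since $\sqrt n\,\Pn\xi=O_P(1)$, the minimizing $x$ is $O_P(1)$. Rounding preserves the rate.
\end{proof}

\section{Efficiency Comparisons}\label{sec:comp}

Consider a regular estimator whose influence function lies in the closed span of the weighted log-rank scores $\int w(Z-m_j)\,dM_j$, $j=1,2$. This covers the usual rank and likelihood analyses of either transition, and combinations of the two such as that of \cite{SCQ18}. The projection of $\ld$ on this span is $\tilde l_1+\tilde l_2$, so the asymptotic covariance is at least $(I_1+I_2)^{-1}$. The estimator \eqref{est} improves on this bound whenever $J\ne0$.

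The next theorem measures the gap when $\kappa_2$ is nondecreasing, as it is for Weibull, gamma, lognormal and log-logistic baselines.

\begin{thm}\label{thm:gap}
Assume A1--A4, with $p=1$, $D\equiv1$ and $P(C>0)>0$. If $\kappa_2$ is nondecreasing and $|Z-EZ|\le d$, then
\[
\frac{I_1+I_2}{\tilde I}\ge\frac{\Var Z}{\Var Z+d^2}.
\]
If $Z$ is Bernoulli with mean $\epsilon\le1/2$ and $d=1-\epsilon$, the right side equals $\epsilon$. This is the infimum of the left side over Weibull baselines, constant follow-up times and values of $\theta_0$.
\end{thm}

\begin{proof}
We have $I_1=I_f\Var Z$. Let $a$ be a primitive of $(m_2-EZ)\kappa_2'$. Then $|a(u_1)-a(u_2)|\le d|\kappa_2(u_1)-\kappa_2(u_2)|$, so $\Var_Fa\le d^2I_f$. For $w\in\cW$, \eqref{slope}, \eqref{form} and $\int w'\,du=0$ give
\[
\{E(\ld Lw)\}^2=\Big(\int w'a\,du\Big)^2\le\Var_Fa\int\frac{w'^2}{f}\,du\le d^2I_f\,E(Lw)^2.
\]
Hence $J\le d^2I_f$. The inequality follows from $(I_1+I_2)/\tilde I\ge I_1/(I_1+J)$.

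For sharpness, take $S(u)=\exp(-u^\gamma)$, so that $\kappa_2=\gamma u^\gamma$ and $\phi_2=\gamma$. Under $F$, $u^\gamma$ has a gamma law with shape $1/\gamma$. So $I_f=\gamma$ and $I_1=\epsilon(1-\epsilon)\gamma$. Let $C\equiv c_0$ and $\theta_0=2\log c_0$. Then
\[
y_2(u)=f(u)\{(1-\epsilon)(u\wedge c_0)+\epsilon(u\wedge c_0^{-1})\}.
\]
As $c_0\downarrow0$, $m_2\to1$ pointwise, and $I_2=\gamma^2\int m_2(1-m_2)y_2\,d\Lambda_2\to0$ by dominated convergence.

For $w(u)=uf(u)$ we have $Lw=B(\phi_1,-w/y_2)$, and
\[
E(Lw)^2\le\gamma+\epsilon^{-1}\int(1\vee c_0u)\,d\nu_2\to\gamma+\epsilon^{-1}.
\]
Thus $w\in\cQ$, and \eqref{slope} gives $E(\ld Lw)=\gamma\int(m_2-\epsilon)\,d\nu_2\to\gamma(1-\epsilon)$. So $\liminf J\ge\gamma^2(1-\epsilon)^2/(\gamma+\epsilon^{-1})$, and
\[
\limsup_{c_0\downarrow0}\frac{I_1+I_2}{\tilde I}\le\frac{\epsilon}{\epsilon+(1-\epsilon)\gamma/(\gamma+\epsilon^{-1})}=\frac{1+\epsilon\gamma}{1+\gamma}.
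\]
This tends to $\epsilon$ as $\gamma\to\infty$.
\end{proof}

Thus the best combination of log-rank equations for the two transitions can lose up to half of the information in a balanced two-sample comparison. With a rare exposure it can lose nearly all of it, even when every subject has the same length of follow-up.

\section{Discussion}\label{sec:disc}

The result of \cite{RFK19} has two parts. The first is that conditioning on the sampled covariates costs nothing when $h$ is unspecified, and this holds in every design considered here. The second is that ordinary censored regression is sufficient. This holds in single-time designs but generally fails when both recurrence times are recorded. The reason is that the two hazards are constrained by \eqref{link}, while censoring gives their risk sets different covariate means.

If $h$ is known and has a finite moment generating function near $\theta_0$, the score for $\theta$ gains the term $Z-EZ$. This term is orthogonal to all the martingale integrals, so the information becomes $\tilde I+\Var Z$. For backward recurrence times this equals $(1+I_f)\Var Z$, in agreement with \cite{KMV03}.

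Our results are asymptotic and rely on stationary incidence. The examples in Theorem~\ref{thm:gap} involve large covariate effects, and the gain may be small when the effects are weak. We have not studied the finite-sample behaviour of \eqref{est} or a data-driven choice of $k_n$.

\end{document}
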